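# Tight Limits of Sharing Randomness in Greedy MAP Inference for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy MAP inference for determinantal point processes (DPPs) repeatedly compares log-determinants of similar matrices. Han, Kambadur, Park and Shin (2017) estimate these separately from matrix-vector products, reusing the same random vectors so that the errors cancel. We determine how far this approach can be improved by arbitrary adaptive estimators. Suppose that two $d\times d$ matrices $A,B$ have eigenvalues in $[\delta,1-\delta]$ and differ in one item of a batch of size $k$. For $d\ge32$, $\delta\le1/8$ and $\varepsilon$ below an absolute constant, we prove that
$$\Theta\left(\min\left\{d,\ \frac{k}{\sqrt\delta}\log\left(1+\frac1{k\varepsilon^2}\right)\right\}\right)$$
products are necessary and sufficient for the difference of the two estimates to have error at most $\varepsilon\|A-B\|_F/\delta$ with probability $2/3$. The lower bound holds even when only one diagonal entry changes. For large $k$ and $d$ it is $\Omega(\delta^{-1/2}\varepsilon^{-2})$, although an algorithm with access to both matrices needs only $O(\delta^{-1/2}\log(1/\varepsilon))$ products on such pairs. Up to logarithmic factors, this lower bound extends to scores of logarithmic bit length that only have to rank nearby matrices correctly with probability $1-\varepsilon/100$.

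## 1 Introduction

A determinantal point process gives a set of items a probability proportional to the corresponding principal minor of a kernel matrix $L$. A most likely set is usually sought greedily. Given the current set $X$, one compares $\log\det L_{X\cup I}$ over candidate batches $I$ of $k$ items and adds the best batch.

Han et al. [1] implement this comparison with two tools that use only matrix-vector products. One is the conjugate gradient method ($\mathtt{CG}$), which has to be run $k$ times per batch. The other is the randomized log-determinant approximation scheme ($\mathtt{LDAS}$) of [2], whose cost does not grow with $k$. They observe that $\mathtt{LDAS}$ becomes much better at comparisons when all of its runs use the same $m$ random vectors. For matrices with eigenvalues in $[\delta,1-\delta]$ and $\delta\le1/8$, their Theorem 2 shows that the estimates $\Gamma_A,\Gamma_B$ satisfy
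$$\mathbf{Var}[\Gamma_A-\Gamma_B]=O\left(\frac{\log^2(1/\delta)}{m\,\delta^3}\right)\|A-B\|_F^2. \tag{1}$$
Thus each candidate can be summarized by one number, computed without looking at the other candidates.

There are good reasons to hope for much more than (1). The differences $A-B$ have low rank, and newer trace estimators such as Hutch++ [3] exploit low rank to beat the Monte Carlo rate. One could also choose the products adaptively, or round the outputs in a correlated way. We ask how much all such ideas can gain.

**Contribution.** We allow $\mathtt{LDAS}$ to be replaced by any algorithm that makes adaptive matrix-vector products and returns a real number. The algorithm is run separately on each matrix with a common random seed. It may be biased or discontinuous, and its individual outputs need not approximate anything. All results assume $\delta\le1/8$. The lower bounds also assume that $d$ and $1/\varepsilon$ exceed absolute constants.

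Our main result (Theorem 1) is the lower bound stated in the abstract. When $d$ is large, it is $\Omega(\delta^{-1/2}\varepsilon^{-2})$ for $k\ge\varepsilon^{-2}$ and $\Omega(k\delta^{-1/2}\log(1/\varepsilon))$ for $k\le\varepsilon^{-1}$. Hence the better of the two tools of [1] is optimal in this model up to logarithmic factors. The hard pairs differ by a matrix of rank one, so the $O(1/\varepsilon)$ rate of Hutch++ cannot be obtained by sharing randomness.

Next, greedy selection needs only the order of the candidates. We show that this helps little for scores with few bits (Theorem 2). Suppose that $b$-bit scores order nearby matrices whose log-determinants differ by $\varepsilon$, with probability $1-\varepsilon/100$. If $b\varepsilon$ is small and $d$ is large, then computing a score takes $\Omega(\delta^{-1/2}(b\varepsilon)^{-2}/\log(1/\varepsilon))$ products.

Finally, we combine an exact computation on the batch with shared random vectors to match Theorem 1 up to a constant factor (Theorem 3). This also gives the optimal form of (1) with the bias included. For a budget of $q$ products between $C\delta^{-1/2}\log d$ and $cd$, the best coefficient of $\|A-B\|_F^2$ is $\Theta(\delta^{-5/2}/q)$ (Corollary 4).

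**Related work.** Lower bounds for trace estimation were given in [4] for quadratic-form queries and in [3, 5] for matrix-vector products. In particular, Woodruff, Zhang and Zhang [5] show that error $\varepsilon\|A\|_F$ requires $\Omega(\varepsilon^{-2})$ products. The setting closest to ours is dynamic trace estimation [6, 5]. There the algorithm may query consecutive matrices together, and it applies Hutch++ to their difference. Our result shows that, for log-determinants, such an acceleration is impossible when separately computed numbers are subtracted.

The dependence on the condition number $\kappa$ was studied by Braverman et al. [7] and Chewi et al. [8]. Dereziński, Epperly and Meyer [9] recently proved the optimal bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for one positive definite linear system in sufficiently large dimension. Bounds of this kind do not capture the cost of sharing, because each of our hard pairs is resolved by one linear solve once both matrices are available. We know of no earlier lower bound specific to shared randomness in this model. We take from [7] the fact that the unexplored part of a Wishart matrix remains Wishart. The Fourier step uses standard noise-stability identities [10], in the spirit of the non-embeddability proofs of [11].

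Our upper bound combines known ideas. Multilevel polynomial trace estimators are due to [12], randomized degrees appear in [13], and exact low-rank updates of matrix polynomials appear in [14]. Greedy DPP implementations that read entries and maintain a Cholesky factor [15, 16] lie outside our model, and our bounds do not restrict them.

**Organization.** Section 2 defines the model. Section 3 states the lower bounds, and Section 4 describes the matching algorithm. All proofs are in Section 5.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, $A_Y$ for the principal submatrix indexed by $Y$, and $\mathbf I$ for the identity. An empty matrix has determinant one and trace zero. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural unless a base is shown. Let $\mathcal S_\delta$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\delta,1-\delta]$. Throughout, $0<\delta\le1/8$. We put
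$$\Phi(k,\varepsilon)=k\log\left(1+\frac1{k\varepsilon^2}\right),\qquad\text{so that}\qquad (\log2)\min\{k,\varepsilon^{-2}\}\le\Phi(k,\varepsilon)\le\varepsilon^{-2}. \tag{2}$$

### 2.1 Schemes with Shared Randomness

Fix $1\le k\le d$. The indices $X=[d-k]$ represent the current set, and $I=[d]\setminus X$ represents the batch. Two candidates $A,B$ in one greedy step satisfy $A_X=B_X$. They *differ in one item* if they agree outside one row and column, whose index lies in $I$. The choice $k=d$ places no restriction on that index.

A *scheme of cost $q$* is a measurable algorithm that receives a random seed $\omega$, computes at most $q$ products $A\mathbf v$ with adaptively chosen real vectors, and returns a real number $\Gamma_A=\Gamma(A;\omega)$. Other computation is free, and the scheme may depend on all problem parameters. It is *$\varepsilon$-accurate on the pair $(A,B)$* if, with the same seed in both runs,
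$$\Pr_\omega\left[\,\big|\Gamma_A-\Gamma_B-(\log\det A-\log\det B)\big|\le\frac\varepsilon\delta\|A-B\|_F\right]\ge\frac23. \tag{3}$$

To interpret the normalization, let $B=A+\tau\mathbf e_i\mathbf e_i^\top$ with $A\in\mathcal S_\delta$ and $\tau>0$. Then
$$0<\log\det B-\log\det A=\log\left(1+\tau(A^{-1})_{ii}\right)\le\tau/\delta. \tag{4}$$
For $\tau=\delta$, condition (3) asks for a number in $(0,\log2]$ to within $\varepsilon$. Such a pair arises from a DPP kernel containing two versions of item $i$, one of which has an extra feature of its own.

### 2.2 Naïve Implementations

With $d$ products a scheme can read its whole input. Alternatively, it can approximate $\log\det A-\log\det A_X=-\log\det(A^{-1})_I$ by $k$ runs of $\mathtt{CG}$. It can also average $\mathbf v^\top p(A)\mathbf v$ over uniform vectors $\mathbf v\in\{-1,1\}^d$, where the polynomial $p$ approximates the logarithm. This is $\mathtt{LDAS}$.

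We use two standard facts about this last estimator. For symmetric $H$, for $A,B\in\mathcal S_\delta$ and for continuously differentiable $f$,
$$\mathbf E[\mathbf v^\top H\mathbf v]=\operatorname{tr}H,\qquad\mathbf{Var}[\mathbf v^\top H\mathbf v]\le2\|H\|_F^2, \tag{5}$$
$$\|f(A)-f(B)\|_F\le\max_{[\delta,1-\delta]}|f'|\cdot\|A-B\|_F. \tag{6}$$
The first follows by expanding the quadratic form. For the second, let $(\lambda_i,\mathbf u_i)$ and $(\lambda'_j,\mathbf u'_j)$ be the eigenpairs of $A$ and $B$. The squared left side equals $\sum_{i,j}(f(\lambda_i)-f(\lambda'_j))^2\langle\mathbf u_i,\mathbf u'_j\rangle^2$, which can be compared term by term with the case $f(x)=x$.

An algorithm with access to both matrices can evaluate (4) cheaply. It finds $i$ by multiplying each matrix by the all-ones vector. It then computes $(A^{-1})_{ii}$ to relative error $\varepsilon$ with $O(\delta^{-1/2}\log(1/\varepsilon))$ steps of $\mathtt{CG}$.

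### 2.3 Wishart Matrices

For $\nu\ge u$, let $\mathcal W_u(\nu)$ be the law of $Y^\top Y$, where $Y$ is a $\nu\times u$ standard Gaussian matrix. This law is invariant under orthogonal conjugation. We use the following published facts.

**(W1)** A matrix $S\sim\mathcal W_u(\nu)$ equals $PP^\top$, where $P$ is lower triangular with independent entries, $P_{ll}>0$, $P_{ll}^2\sim\chi^2_{\nu-l+1}$, and standard Gaussians below the diagonal [17, Section 3.2]. In particular,
$$S=\begin{pmatrix}\gamma&\sqrt\gamma\,\mathbf z^\top\\ \sqrt\gamma\,\mathbf z&\mathbf z\mathbf z^\top+S'\end{pmatrix},$$
where $\gamma\sim\chi^2_\nu$, $\mathbf z\sim\mathcal N(0,\mathbf I)$ and $S'\sim\mathcal W_{u-1}(\nu-1)$ are independent.

**(W2)** If $S\sim\mathcal W_N(N+g)$ and $U$ is a fixed set of $u$ indices, then $((S^{-1})_U)^{-1}\sim\mathcal W_u(u+g)$ [17, Section 3.2].

**(W3)** If $S\sim\mathcal W_u(u+g)$ with $u,g\ge2$, then $\mathbf E\|S^{-1}\|^{1/2}\le e\sqrt{u+g}/g$ [18, Proposition 10.2].

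**(W4)** With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $S\sim\mathcal W_u(\nu)$ are within $\sqrt u+t$ of $\sqrt\nu$ [19, Theorem II.13].

## 3 Limits of Sharing Randomness

### 3.1 Key Ideas

**Consistency over a cube.** We take a random matrix and decide, for each of $r$ items in the batch, whether to increase its diagonal entry. This gives $2^r$ matrices indexed by a Boolean cube. The scheme assigns one number to each vertex, and its error is nearly constant across most edges. We cannot add these guarantees along a path, since a third of the edges may fail. We therefore turn the error into a complex phase. Fourier analysis then forces the phases at some two distant vertices to have correlation at least $100^{-r}$.

**Hidden scale.** The base matrix is a rescaled Wishart matrix. The two runs at distant vertices leave a smaller Wishart matrix unexplored. Inside it we isolate a chi-squared variable that changes one log-determinant monotonically and leaves the other fixed. Averaging over this variable pushes the correlation below $100^{-r}$ unless many products were made.

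**Determinant potential.** To measure the influence of the hidden variable, we track the Gram determinant of the residual vectors of the batch. Roughly, one adaptive product reduces its logarithm by $O(\sqrt\delta)$. Reducing all $r$ residuals by a constant factor therefore costs $\Omega(r/\sqrt\delta)$ products.

### 3.2 Lower Bounds for Estimating and Ranking

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge32$, $1\le k\le d$, $0<\tau\le\delta\le1/8$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a scheme of cost $q$ is $\varepsilon$-accurate on every pair $A,B\in\mathcal S_\delta$ with $B=A+\tau\mathbf e_i\mathbf e_i^\top$ and $i\in I$. Then*
$$q\ge c\min\left\{d,\ \frac{\Phi(k,\varepsilon)}{\sqrt\delta}\right\}.$$

The scheme has to work for only one value of $\tau$, which it knows in advance. Since $A-B$ has rank one, the theorem is unchanged if the Frobenius norm in (3) is replaced by the nuclear norm, which is the norm in the guarantee of Hutch++.

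The next result requires only that the outputs be in the right order.

**Theorem 2.** *There are absolute constants $c,\varepsilon_1>0$ with the following property. Let $d\ge33$ and $\delta\le1/8$, and let $b\ge1$ be an integer with $0<b\varepsilon\le\varepsilon_1$. Suppose that a scheme of cost $q$ has outputs in $\{1,\dots,2^b\}$. Suppose also that $\Pr[\Gamma_A<\Gamma_B]\ge1-\varepsilon/100$ whenever $A,B\in\mathcal S_\delta$ differ only in at most two diagonal entries, by at most $\delta$ each, and $\log\det B\ge\log\det A+\varepsilon$. Then*
$$q\ge\frac c{\log(1/\varepsilon)}\min\left\{d,\ \frac1{\sqrt\delta\,b^2\varepsilon^2}\right\}.$$

The proofs are in Sections 5.1 and 5.2. We have not optimized the constants, and the values that the proofs give are very small.

## 4 An Optimal Scheme with Shared Randomness

### 4.1 Key Ideas

**Approximating the derivative.** By (6), the error in a difference is governed by the derivative of the approximation error. Let $T_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt{2/\delta}\rceil$, and define
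$$\psi(x)=\frac{T_n\left(\frac{1-2x}{1-2\delta}\right)}{T_n\left(\frac1{1-2\delta}\right)},\qquad p_l(x)=\int_{1/2}^x\frac{1-\psi(z)^l}z\,dz,\qquad f_l=p_{l+1}-p_l.$$
Since $\psi(0)=1$, the function $p_l$ is a polynomial of degree at most $nl$. The inequality $T_n(1+y)\ge1+n^2y$ for $y\ge0$ gives $|\psi|\le1/4$ on $[\delta,1-\delta]$. On this interval we thus have
$$|(\log-p_l)'|\le4^{-l}/\delta,\qquad|f_l'|\le2\cdot4^{-l}/\delta. \tag{7}$$
Terms of higher degree therefore need geometrically fewer random vectors.

**Exact computation on the batch.** Jacobi's identity for complementary minors gives $\det\big((\mathbf I-zA)^{-1}\big)_I=\det(\mathbf I-zA_X)/\det(\mathbf I-zA)$. Taking logarithms of power series in $z$,
$$\log\det\Big(\sum_{j\ge0}z^j(A^j)_I\Big)=\sum_{j\ge1}\frac{z^j}j\left(\operatorname{tr}A^j-\operatorname{tr}(A_X)^j\right). \tag{8}$$
Hence $k\deg p$ products determine $\operatorname{tr}p(A)-\operatorname{tr}p(A_X)$ exactly, for any polynomial $p$. We use this for the low-degree terms when the batch is small.

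### 4.2 Algorithm Description and Guarantee

> **Algorithm 1** (multilevel scheme with shared random vectors)
>
> **Input:** $A\in\mathcal S_\delta$, batch size $k$, accuracy $\varepsilon\in(0,1]$ and rank bound $\rho\ge1$.
>
> 1. If $k\varepsilon^2\ge1$, set $l_0=0$ and $m=\lceil100/\varepsilon^2\rceil$. Otherwise set $l_0=\lceil\log_4(1/(\varepsilon\sqrt k))\rceil$ and $m=100k$.
> 2. Set $h=\lceil\log_4\sqrt{m\rho}\,\rceil$, and $m_j=\lceil2^{-j}m\rceil$ for $0\le j<h$.
> 3. Read independent uniform vectors $\mathbf v^{(1)},\dots,\mathbf v^{(m)}\in\{-1,1\}^d$ from the shared seed.
> 4. Compute $\Gamma\leftarrow\operatorname{tr}p_{l_0}(A)-\operatorname{tr}p_{l_0}(A_X)$ by (8).
> 5. For $0\le j<h$, add $m_j^{-1}\sum_{i\le m_j}\mathbf v^{(i)\top}f_{l_0+j}(A)\mathbf v^{(i)}$ to $\Gamma$, reusing the products from earlier levels.
>
> **Output:** $\Gamma$.

**Theorem 3.** *Algorithm 1 has cost $O\big(\delta^{-1/2}(\Phi(k,\varepsilon)+\log\rho)\big)$. If $A,B\in\mathcal S_\delta$ satisfy $A_X=B_X$ and $\operatorname{rank}(A-B)\le\rho$, then*
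$$\mathbf E\big(\Gamma_A-\Gamma_B-\log\det A+\log\det B\big)^2\le\frac{\varepsilon^2}{3\delta^2}\|A-B\|_F^2.$$
*In particular, the algorithm is $\varepsilon$-accurate on $(A,B)$.*

Candidates that differ in one item have $\operatorname{rank}(A-B)\le2$. Together with the option of reading the whole matrix, Theorems 1 and 3 thus give the tight bound in the abstract. They also give the best possible version of (1). The bias has to be counted here, since a constant output has zero variance.

**Corollary 4.** *Let $V(q)$ be the infimum of all $V$ for which some scheme of cost $q$ satisfies*
$$\mathbf E\big(\Gamma_A-\Gamma_B-\log\det A+\log\det B\big)^2\le V\|A-B\|_F^2\qquad\text{for all }A,B\in\mathcal S_\delta.$$
*There are absolute constants $c,C>0$ such that $V(q)=\Theta(\delta^{-5/2}/q)$ whenever $d\ge32$, $\delta\le1/8$ and $C\delta^{-1/2}\log d\le q\le cd$.*

For comparison, $\mathtt{LDAS}$ with degree of order $\delta^{-1/2}$ can afford $m=\Theta(q\sqrt\delta)$ vectors. The coefficient in (1) is then of order $\delta^{-7/2}\log^2(1/\delta)/q$. In the range of the corollary, it can be lowered by a factor of order $\delta^{-1}\log^2(1/\delta)$ and no further.

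Algorithm 1 also shows that Theorem 2 is tight up to logarithmic factors. Run it with $k=d$, $\rho=2$ and accuracy $\varepsilon/(C\log(1/\varepsilon))$. The error in a difference is a quadratic polynomial in independent signs, so it exceeds $t\ge2e$ times its root mean square with probability at most $e^{-t/e}$ [10, Theorem 9.23]. For large $C$, the error on the pairs of Theorem 2 is thus at most $\varepsilon/4$ with probability $1-\varepsilon/100$. The outputs have magnitude $O(d\log(1/\delta))$. Rounding them to multiples of $\varepsilon/4$ gives valid scores with $O(\log(d\varepsilon^{-1}\log(1/\delta)))$ bits, at cost $O(\delta^{-1/2}\varepsilon^{-2}\log^2(1/\varepsilon))$.

## 5 Proof of Theorems

### 5.1 Proof of Theorem 1

We use three lemmas, which are proved in Sections 5.4–5.6. For integers $q\ge0$ and $r\ge1$, and an absolute constant $C_0\ge5$, set
$$N=4q+r+4,\qquad g=\big\lceil C_0(\sqrt\delta N+r)\big\rceil,\qquad W\sim\mathcal W_N(N+g),\qquad G=W^{-1}. \tag{9}$$
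Note that $g\ge5r$. Let $R$ be the set of the last $r$ indices of $W$. We identify subsets $x\subseteq R$ with vertices of the Boolean cube. The first lemma fixes $C_0$ and places the instance in the required spectral range.

**Lemma 5.** *If $C_0$ is large enough, there are deterministic numbers $a_1,a_2>0$ with $a_2^2\le C_0\delta/g$ such that the following holds for $\Lambda=\operatorname{diag}(a_1\mathbf I_{N-r},a_2\mathbf I_r)$. With probability at least $0.99$, all eigenvalues of $\Lambda W\Lambda$ lie in $[\delta,1/2]$.*

The second lemma passes from edges to distant pairs.

**Lemma 6.** *Let $F$ be a random function from the subsets of $R$ to the complex unit circle. Suppose that $\operatorname{Re}\mathbf E[F(x)\overline{F(y)}]\ge1/4$ whenever $|x\triangle y|=1$. Then there are fixed sets $x,y\subseteq R$ with $|x\setminus y|\ge r/2000$ and $|\mathbf E[F(x)\overline{F(y)}]|\ge100^{-r}$.*

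The third lemma bounds such correlations from above.

**Lemma 7.** *Fix $x,y\subseteq R$ with $j=|x\setminus y|\ge1$, and let $0<t\le1$, $\mu\ge tg$ and $\theta>0$. Put*
$$\Delta=\log\det(\mathbf I+\mu G_x)-\log\det(\mathbf I+\mu G_y).$$
*If $Z$ is the real output of an algorithm that makes at most $2q$ adaptive products with $W$, then*
$$\left|\mathbf E\,e^{\mathrm i\theta(\Delta-Z)}\right|\le e^r\left(3e^{-10r}+e^{-\eta}\right),\qquad\text{where }\ \eta=\frac{\theta tj}{2\sqrt g}\,e^{-24g/j}.$$

Now consider a scheme as in the theorem, and any integer $r$ with $1\le r\le\lceil k/8\rceil$. Then $r\le k$ and $r\le d/4$. If $N>d$, then $4q>d-r-4\ge d/2$ and the theorem holds. We may therefore assume $N\le d$.

Draw $W$ independently of the seed and place it in the last $N$ coordinates, so that $R\subseteq I$. For $x\subseteq R$ define
$$A(x)=\left(\tfrac12\mathbf I_{d-N}\oplus\Lambda W\Lambda\right)+\tau\sum_{i\in x}\mathbf e_i\mathbf e_i^\top.$$
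These matrices are positive definite almost surely. By Lemma 5, they all lie in $\mathcal S_\delta$ with probability at least $0.99$. On inputs outside $\mathcal S_\delta$, we let the output be zero if the scheme does not finish within $q$ products. Set
$$\theta=\frac\delta{10\varepsilon\tau},\qquad F(x)=\exp\left(\mathrm i\theta\big(\log\det A(x)-\Gamma_{A(x)}\big)\right).$$

Suppose that $|x\triangle y|=1$. By (3), the argument of $F(x)\overline{F(y)}$ is at most $1/10$ in absolute value with probability at least $0.99\cdot2/3=0.66$. The expected real part is therefore at least $0.66\cos(1/10)-0.34>1/4$. Let $x,y$ now be the pair given by Lemma 6, and let $j=|x\setminus y|\ge r/2000$.

Put $\mu=\tau/a_2^2$. The matrix determinant lemma gives
$$\log\det A(x)=\log\det A(\emptyset)+\log\det(\mathbf I+\mu G_x),$$
and likewise for $y$. A product with $A(x)$ or $A(y)$ can be simulated by one product with $W$. Hence Lemma 7 applies with $Z=\Gamma_{A(x)}-\Gamma_{A(y)}$ and $t=\tau/(C_0\delta)$, and it yields
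$$100^{-r}\le3e^{-9r}+e^{r-\eta}.$$
If $\eta>6r$, the right side is at most $(3e^{-9}+e^{-5})^r<100^{-r}$. So $\eta\le6r$. Since $\theta t=1/(10C_0\varepsilon)$, this means
$$\frac1\varepsilon\le240000\,C_0\sqrt g\;e^{48000g/r}.$$
By (9), we have $5\le g/r=O(1+\sqrt\delta\,q/r)$. Dividing by $\sqrt r$ and taking logarithms, we obtain an absolute constant $C_1\ge1$ such that
$$\log\frac1{r\varepsilon^2}\le C_1\left(1+\frac{\sqrt\delta\,q}r\right). \tag{10}$$

Choose $\varepsilon_0=e^{-C_1}$ and $r=\min\{\lceil k/8\rceil,\lfloor\varepsilon_0^2/\varepsilon^2\rfloor\}$. The left side of (10) is then at least $2C_1$. Using $\log z\ge\frac12\log(1+z)$ for $z\ge2$, we get
$$q\ge\frac r{2C_1\sqrt\delta}\log\frac1{r\varepsilon^2}\ge\frac{\Phi(r,\varepsilon)}{4C_1\sqrt\delta}.$$
If $r=\lceil k/8\rceil$, then $\Phi(r,\varepsilon)\ge\Phi(k,\varepsilon)/8$. Otherwise, (2) gives $\Phi(r,\varepsilon)\ge r\ge\varepsilon_0^2/(2\varepsilon^2)\ge\varepsilon_0^2\Phi(k,\varepsilon)/2$. Theorem 1 follows in both cases. ∎

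### 5.2 Proof of Theorem 2

We turn the scores into a scheme $\Gamma'$ in dimension $d-1$ that estimates differences. The spare coordinate serves as a ruler, on which $\Gamma'$ records where the score crosses a threshold. Two runs must find the same threshold without communicating. For this we use binary expansions, an idea related to the symmetry breaking of [20] and the reproducible medians of [21].

A finite nonempty interval of positive integers has a unique element divisible by the highest power of two, because an even multiple of $2^v$ lies between any two odd multiples of $2^v$. Call this element the *pivot* of the interval.

Let $\varepsilon_1=\min\{10^{-3},\varepsilon_0/400\}$ and $n=\lfloor1/(8\varepsilon)\rfloor$, so that $n\ge1/(9\varepsilon)$. For an input $A$ of dimension $d-1$, define
$$\alpha_i=\Gamma\big(A\oplus(\delta e^{i\varepsilon});\omega\big)\quad(0\le i\le4n),\qquad J_A(w)=\mathbb Z\cap(\alpha_{2n-w},\alpha_{2n+w}]\quad(1\le w\le2n).$$
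All the appended entries lie in $[\delta,2\delta]$. The scheme $\Gamma'$ reads from its seed a uniform $w\in[n]$, independent of $\omega$. If $J_A(w)$ is empty, it returns zero. Otherwise it computes the pivot $z$ of $J_A(w)$, finds by bisection an index $i\in(2n-w,2n+w]$ with $\alpha_{i-1}<z\le\alpha_i$, and returns $-i\varepsilon$. Its cost is $O(q\log(1/\varepsilon))$.

Let $B$ be obtained from $A$ by adding $\tau=\delta/(200b)$ to one diagonal entry, and suppose that both have eigenvalues in $[\delta,1-\delta]$. Define $\beta_i$ and $J_B(w)$ in the same way. Put
$$\Delta=\log\det B-\log\det A,\qquad\sigma=\lfloor\Delta/\varepsilon\rfloor,\qquad h=\sigma+2.$$
By (4), $\sigma\ge0$ and $h/n\le9/(200b)+18\varepsilon\le0.063/b$. Consider the inequalities
$$\alpha_i<\alpha_{i+1},\qquad\beta_i<\beta_{i+1},\qquad\alpha_{i+\sigma-1}<\beta_i,\qquad\beta_i<\alpha_{i+\sigma+2}, \tag{11}$$
each taken whenever its indices lie in $[0,4n]$. There are at most $20n$ of them, and the hypothesis covers each one. So they all hold with probability at least $39/40$. Assume that they do.

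For $h<w\le n$, the inequalities (11) imply
$$J_A(w-h)\subseteq J_B(w)\subseteq J_A(w+h).$$
If the two outer intervals have the same pivot, then it is also the pivot of $J_A(w)$ and $J_B(w)$. As $w$ grows, the pivot of $J_A(w)$ changes at most $b$ times, since each change increases the power of two dividing it. Each change affects at most $2h$ values of $w$. Hence the two runs use the same pivot $z$ except with probability at most $(2b+1)h/n<1/5$.

In that case, let $i$ and $i'$ be the indices found for $A$ and $B$. Then
$$\alpha_{i-1}<z\le\beta_{i'}<\alpha_{i'+\sigma+2},\qquad\alpha_{i'+\sigma-2}<\beta_{i'-1}<z\le\alpha_i.$$
Thus $\sigma-1\le i-i'\le\sigma+2$, and so
$$|\Gamma'_B-\Gamma'_A-\Delta|\le2\varepsilon=400b\varepsilon\cdot\tau/\delta.$$
The total failure probability is below $1/3$, so $\Gamma'$ is $400b\varepsilon$-accurate on $(A,B)$. Theorem 1, with dimension and batch size both equal to $d-1$, and (2) now give Theorem 2. ∎

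### 5.3 Proof of Theorem 3 and Corollary 4

Write $D=\|A-B\|_F/\delta$. In both cases of step 1, we have $4^{-l_0}/\sqrt m\le\varepsilon/10$. The standard deviation of a sum is at most the sum of the standard deviations, so (5)–(7) give
$$\sqrt{\mathbf{Var}[\Gamma_A-\Gamma_B]}\le\sum_{j\ge0}\sqrt{\frac{2^{j+1}}m}\cdot2\cdot4^{-l_0-j}D\le\frac{5\cdot4^{-l_0}}{\sqrt m}D\le\frac\varepsilon2D.$$

Next, $\mathbf E\Gamma_A=\operatorname{tr}p_{l_0+h}(A)-\operatorname{tr}p_{l_0}(A_X)$, and the second term is the same for $A$ and $B$. With $f=\log-p_{l_0+h}$, the absolute bias of the difference is therefore
$$|\operatorname{tr}f(A)-\operatorname{tr}f(B)|=\left|\int_0^1\operatorname{tr}\big[f'(B+s(A-B))(A-B)\big]\,ds\right|\le4^{-l_0-h}\sqrt\rho\,D\le\frac\varepsilon{10}D.$$
Here we used that the nuclear norm of $A-B$ is at most $\sqrt\rho\|A-B\|_F$. The mean squared error is at most $(1/4+1/100)\varepsilon^2D^2\le\varepsilon^2D^2/3$. Markov's inequality gives (3).

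Step 4 uses $knl_0$ products. In step 5, each random vector takes part in an initial segment of the levels. It needs $nl_0$ products, plus $n$ for each level in that segment. The total cost is thus at most
$$n\Big((k+m)l_0+\sum_{j<h}m_j\Big)\le n\big((k+m)l_0+2m+h\big).$$
By (2), $m=O(\Phi(k,\varepsilon))$. If $l_0>0$, then $m=100k$ and $kl_0=O(\Phi(k,\varepsilon))$. Finally, $h=O(m+\log\rho)$. This proves Theorem 3.

For the upper bound in Corollary 4, take $k=\rho=d$ and let $\varepsilon^2$ be a large constant multiple of $\delta^{-1/2}/q$. If $C$ is large enough, then $\varepsilon\le1$ and the cost is at most $q$.

For the lower bound, a scheme with coefficient $V>0$ is $\varepsilon$-accurate on all pairs for $\varepsilon=\delta\sqrt{3V}$. If $\varepsilon>\varepsilon_0$, then $V=\Omega(\delta^{-2})$, which suffices because $q\ge\delta^{-1/2}$. Otherwise Theorem 1 with $k=d$ and (2) give $q=\Omega(\min\{d,\delta^{-1/2}\varepsilon^{-2}\})$. For $q\le cd$ with $c$ small enough, this forces $\varepsilon^2=\Omega(\delta^{-1/2}/q)$, as required. ∎

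### 5.4 Proof of Lemma 5

Let $\nu=N+g$. By (W2)–(W4) and Markov's inequality, there is an absolute constant $M\ge1$, independent of $C_0\ge5$, such that with probability at least $0.99$,
$$\|W\|\le M\nu,\qquad\|G\|\le M\nu/g^2,\qquad\|G_R\|\le M/g.$$
For the last bound, apply (W2) and (W3) to a set of $r+1\le g$ indices containing $R$.

First suppose that $\sqrt\delta\le1/(6M)$. If $C_0\ge6M$, then $g/2$ is at least both $3M\sqrt\delta N$ and $3M\sqrt\delta g$, so $g\ge3M\sqrt\delta\,\nu$. Choose $a_1^2=1/(4M\nu)$ and $a_2^2=2M\delta/g$. Then $a_2^2/a_1^2\le8M\sqrt\delta/3<1$, and so $\|\Lambda W\Lambda\|\le1/4$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence
$$\|(\Lambda W\Lambda)^{-1}\|\le\frac{\|G\|}{a_1^2}+\frac{\|G_R\|}{a_2^2}\le\frac4{9\delta}+\frac1{2\delta}<\frac1\delta.$$

Now suppose that $\sqrt\delta>1/(6M)$. Choose $a_1^2=a_2^2=1/(4\nu)$, which is at most $9M^2\delta/g$. We have $\nu\ge C_0N/(6M)$. If $C_0\ge9M^2$ is large enough, (W4) with $t=4$ shows that the eigenvalues of $W/\nu$ lie in $[1/2,2]$ with probability at least $0.99$. Those of $\Lambda W\Lambda$ then lie in $[1/8,1/2]\subseteq[\delta,1/2]$. ∎

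### 5.5 Proof of Lemma 6

Expand $F(x)=\sum_{S\subseteq R}\widehat F(S)(-1)^{|S\cap x|}$. By Parseval's identity, $\pi(S)=\mathbf E|\widehat F(S)|^2$ is a probability distribution. Averaging the hypothesis over all edges gives $\sum_S\pi(S)(1-2|S|/r)\ge1/4$. Equivalently, $\sum_S\pi(S)|S|\le3r/8$.

Independently of $F$, let $x$ be uniform, and obtain $y$ by flipping each coordinate of $x$ independently with probability $1/4$. By Jensen's inequality,
$$\mathbf E\big[F(x)\overline{F(y)}\big]=\sum_S\pi(S)2^{-|S|}\ge2^{-3r/8}\ge0.77^r.$$
On the other hand,
$$\Pr\left[|x\triangle y|<\frac r{1000}\right]\le50^{r/1000}\,\mathbf E\,50^{-|x\triangle y|}=\big(50^{1/1000}\cdot0.755\big)^r\le0.76^r.$$
The pairs at distance at least $r/1000$ thus contribute at least $0.77^r-0.76^r\ge100^{-r}$ to the real part of the expectation. One of them has correlation at least $100^{-r}$ in absolute value. Exchanging $x$ and $y$ if necessary gives $|x\setminus y|\ge r/2000$. ∎

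### 5.6 Proof of Lemma 7

By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $2q$ products. We need two more lemmas. The first describes what remains unknown about a block of $G$.

**Lemma 8.** *Fix a nonempty set $U\subseteq R$ of size $u$. There is a $\sigma$-field $\mathcal F$ that determines all $2q$ queries and answers, and a decomposition*
$$G_U=H+K^\top S^{-1}K,$$
*where $H\succeq0$ and $K\in\mathbb R^{(N-2q)\times u}$ are $\mathcal F$-measurable, and $S\sim\mathcal W_{N-2q}(N-2q+g)$ is independent of $\mathcal F$. Moreover, $\mathbf E[1/\det(K^\top K)]\le e^{2g}$.*

The second bounds the effect of averaging over a hidden scale.

**Lemma 9.** *Let $s\sim\chi^2_D$, let $\nu_1,\dots,\nu_j,\theta>0$, and let $0<\varphi<\pi/2$. Then*
$$\left|\mathbf E\exp\Big(\mathrm i\theta\sum_l\log\big(1+\tfrac{\nu_l}s\big)\Big)\right|\le(\cos\varphi)^{-D/2}\;\mathbf E\exp\Big(-\theta\sin\varphi\cos\varphi\sum_l\frac{\nu_l}{s+\nu_l}\Big).$$

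**Isolating the scale.** Let $J=x\setminus y$ and $U=J\cup y$, with the indices of $J$ listed first. Apply Lemma 8 and put $\Psi=K^\top S^{-1}K$. By a QL factorization, an $\mathcal F$-measurable orthogonal change of basis makes $K$ zero except in its last $u$ rows, which form an invertible lower triangular matrix $\widetilde K$. This change preserves the conditional law of $S$. By (W1) and (W2),
$$\Psi=(P^{-1}\widetilde K)^\top(P^{-1}\widetilde K),$$
where $P$ is the triangular factor of a $\mathcal W_u(u+g)$ matrix independent of $\mathcal F$.

Let $s$ be the sum of the squared entries in the first $j$ columns of $P$, and write $P=P_0\operatorname{diag}(\sqrt s\,\mathbf I_j,\mathbf I_{u-j})$. By (W1), those entries have a density on a cone that is a homogeneous function times $e^{-s/2}$. They are also independent of the other columns. Polar coordinates show that $s$ is independent of $(\mathcal F,P_0)$ and that $s\sim\chi_D^2$, where
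$$D=\sum_{l=1}^j\big[(g+u-l+1)+(u-l)\big]\le j(g+2u)\le2gr.$$
Since $P_0^{-1}\widetilde K$ is lower triangular, we can write
$$P^{-1}\widetilde K=\begin{pmatrix}s^{-1/2}V_1&0\\V_2&V_3\end{pmatrix},$$
where $V_1$ is $j\times j$ and all three $V_i$ are determined by $(\mathcal F,P_0)$. With $\Sigma=V_1^\top V_1\succ0$, it follows that
$$G_U=H'+s^{-1}(\Sigma\oplus0),\qquad\det\Psi=\det(\Sigma/s)\det\Psi_y. \tag{12}$$
Here $H'=H+(V_2\ V_3)^\top(V_2\ V_3)\succeq0$ is also determined by $(\mathcal F,P_0)$.

The term involving $s$ in $G_U$ is supported on $J\times J$. Conditionally on $(\mathcal F,P_0)$, both $Z$ and $G_y$ are therefore constant, and
$$\Delta-Z=\text{constant}+\sum_{l=1}^j\log(1+\nu_l/s),$$
where $\nu_1,\dots,\nu_j>0$ are the nonzero eigenvalues of $\mu(\mathbf I+\mu H'_x)^{-1}(\Sigma\oplus0)$.

Apply Lemma 9 conditionally, with $\varphi=g^{-1/2}\le1/2$. In this range $\cos\varphi\ge e^{-\varphi^2}$ and $\sin\varphi\cos\varphi\ge\varphi/2$. Averaging over the conditioning gives
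$$\left|\mathbf E\,e^{\mathrm i\theta(\Delta-Z)}\right|\le e^r\,\mathbf E\exp\left(-\frac{\theta\,\Xi}{2\sqrt g}\right),\qquad\text{where }\ \Xi=\sum_l\frac{\nu_l}{s+\nu_l}. \tag{13}$$

**Bounding its influence.** By (12) and the definition of the $\nu_l$,
$$\Xi=\mu\operatorname{tr}\left[\big((\mathbf I+\mu G_x)^{-1}\big)_J\,\Sigma/s\right].$$
The Schur complement formula and the assumptions $\mu\ge tg$ and $t\le1$ give
$$\mu\big((\mathbf I+\mu G_x)^{-1}\big)_J\succeq\mu(\mathbf I+\mu G_J)^{-1}\succeq tg(\mathbf I+gG_J)^{-1}.$$
By the arithmetic-geometric mean inequality, (12) and $\Psi_y\preceq G_y$, we obtain
$$\Xi\ge tj\left(\frac{\det(g\Sigma/s)}{\det(\mathbf I+gG_J)}\right)^{1/j}\ge\frac{tj}{(Y_1Y_2Y_3)^{1/j}}, \tag{14}$$
where $Y_1=\det(\mathbf I+gG_J)$, $Y_2=\det(gG_y)$ and $Y_3=1/\det(g\Psi)$.

For a fixed set $J'$ of $i$ indices, (W1) and (W2) show that $1/\det G_{J'}$ is a product of independent variables $\chi^2_{g+1},\dots,\chi^2_{g+i}$. Hence $\mathbf E\det(gG_{J'})\le(g/(g-1))^i\le2^i$. This gives $\mathbf EY_2\le2^r$. Expanding $Y_1$ in principal minors gives $\mathbf EY_1\le3^r$. Finally, by independence and Lemma 8,
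$$\mathbf EY_3=g^{-u}\,\mathbf E\det(PP^\top)\cdot\mathbf E\frac1{\det(K^\top K)}\le2^re^{2g}.$$
All three expectations are at most $e^{3g}$. By Markov's inequality, $Y_1Y_2Y_3\le e^{24g}$ except with probability at most $3e^{-5g}\le3e^{-10r}$. Outside this exceptional event, (14) gives $\Xi\ge tje^{-24g/j}$. Substituting into (13) proves Lemma 7. ∎

### 5.7 Proof of Lemma 8

We follow the Wishart induction of [7] and, in addition, track the matrix $K$. After $t$ products we maintain a $\sigma$-field $\mathcal F_t$, which determines the first $t$ answers, and decompositions
$$W=W_t+O_tS_tO_t^\top,\qquad G_U=H_t+K_t^\top S_t^{-1}K_t.$$
The matrices $W_t,O_t,H_t,K_t$ are $\mathcal F_t$-measurable, $O_t$ has $N-t$ orthonormal columns, and $H_t\succeq0$. The matrix $S_t\sim\mathcal W_{N-t}(N-t+g)$ is independent of $\mathcal F_t$. Initially $W_0=0$, $O_0=\mathbf I$, $S_0=W$ and $H_0=0$, and $K_0$ has columns $\mathbf e_i$ for $i\in U$.

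Let $\mathbf v$ be the next query. After an $\mathcal F_t$-measurable orthogonal change of basis, $O_t^\top\mathbf v$ is a multiple of the first basis vector. Decompose $S_t$ into $(\gamma,\mathbf z,S_{t+1})$ as in (W1), and let $\mathcal F_{t+1}$ be generated by $\mathcal F_t$, $\gamma$ and $\mathbf z$. It determines the first column of $S_t$, and hence the answer $W\mathbf v$. It also determines $S_t-(0\oplus S_{t+1})$, which gives the first decomposition at time $t+1$.

Let $\mathbf b^\top$ be the first row of $K_t$, and let $K'$ consist of the other rows. Block inversion gives the second decomposition with
$$H_{t+1}=H_t+\mathbf b\mathbf b^\top/\gamma,\qquad K_{t+1}=K'-\mathbf z\mathbf b^\top/\sqrt\gamma.$$

It remains to control the ratio $\zeta_t=\det(K_{t+1}^\top K_{t+1})/\det(K_t^\top K_t)$. Condition on $\mathcal F_t$, and assume inductively that $K_t$ has full column rank. The ratio is unchanged when $K_t$ is multiplied on the right by an invertible matrix. We may thus assume that $K_t$ has orthonormal columns and that $\mathbf b=\beta\mathbf e_1$ with $0\le\beta\le1$.

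The last $u-1$ columns of $K_{t+1}$ then equal those of $K'$ and are orthonormal. The first column $\mathbf a$ of $K'$ is orthogonal to them, and $\|\mathbf a\|^2=1-\beta^2$. Projecting onto their orthogonal complement, which has dimension $m=N-t-u>4$, gives
$$\zeta_t=\|\mathbf a-\beta\mathbf z'/\sqrt\gamma\|^2,\qquad\mathbf z'\sim\mathcal N(0,\mathbf I_m).$$
This is positive almost surely, so $K_{t+1}$ has full column rank.

We use the known bound $\mathbf E[1/\chi^2_m(\lambda)]\le1/(\lambda+m-4)$ for a noncentral chi-squared variable, and recall its proof. The expectation equals $\mathbf E[1/(m-2+2\xi)]$, where $\xi$ is Poisson with mean $\lambda/2$. Shifting the Poisson index gives
$$(\lambda+m-4)\,\mathbf E\frac1{m-2+2\xi}=\mathbf E\frac{2\xi}{m-4+2\xi}+\mathbf E\frac{m-4}{m-2+2\xi}\le1.$$
This bound and the convexity of the reciprocal imply
$$\mathbf E[\zeta_t^{-1}\mid\mathcal F_t,\gamma]\le\frac1{1-\beta^2+\beta^2(m-4)/\gamma}\le1-\beta^2+\frac{\beta^2\gamma}{m-4},$$
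which also holds trivially when $\beta=0$. For $t<2q$, we have $m-4\ge2q+1$ by (9). Since $\mathbf E\gamma=N-t+g$, we conclude that
$$\mathbf E[\zeta_t^{-1}\mid\mathcal F_t]\le1+\frac{g+u+4}{m-4}\le1+\frac{2g}{2q+1},$$
where we used $u+4\le5r\le g$. Starting from $\det(K_0^\top K_0)=1$ and iterating over the $2q$ steps gives the bound $e^{2g}$. ∎

### 5.8 Proof of Lemma 9

Up to the normalizing constant of the chi-squared density, the expectation on the left is
$$\int_0^\infty s^{D/2-1}e^{-s/2}\exp\Big(\mathrm i\theta\sum_l\log(1+\nu_l/s)\Big)\,ds.$$
With principal branches, the integrand is holomorphic in the right half-plane. In the sector $-\varphi\le\arg s\le0$, its last factor has modulus $\exp(-\theta\sum_l\arg(1+\nu_l/s))\le1$. The integrals over small and large circular arcs in this sector therefore tend to zero. By Cauchy's theorem, we may integrate along the ray $s=we^{-\mathrm i\varphi}$, $w>0$.

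On this ray, the argument of $1+\nu_l/s$ is at least its sine. Writing $s'=w\cos\varphi$, we get
$$\arg\left(1+\frac{\nu_le^{\mathrm i\varphi}}w\right)\ge\frac{\nu_l\sin\varphi}{w+\nu_l}\ge\sin\varphi\cos\varphi\,\frac{\nu_l}{s'+\nu_l}.$$
Also $|e^{-s/2}|=e^{-s'/2}$ and $w^{D/2-1}dw=(\cos\varphi)^{-D/2}(s')^{D/2-1}ds'$. Taking absolute values inside the integral proves Lemma 9. ∎

## 6 Conclusion

We have determined, up to constant factors and in the parameter range of Theorem 1, how many matrix-vector products are needed to compare two candidates that differ in one item by subtracting estimates computed with shared randomness. For large batches in large dimension, the Monte Carlo rate is unavoidable even when a single diagonal entry changes. For small batches, the cost of one linear solve per item is unavoidable.

Our bound for ranking is less complete. It loses a factor $b^2\log(1/\varepsilon)$ and assumes a failure probability of order $\varepsilon$. We do not know whether $\Omega(\delta^{-1/2}\varepsilon^{-2})$ products remain necessary for scores of unbounded precision that succeed with constant probability.
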